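\documentclass[12pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{notation}{Notation}

\newcommand{\one}{\mathbf{1}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\UU}{\mathbb{U}_{\lambda}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A Short Proof of the Fermionic Entropy Power Inequality for Gaussian States}
\author{Claude}
\date{Autonomous unpublished manuscript}
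\maketitle

\begin{abstract}
We give an elementary proof of the entropy power inequality (EPI) of Aza and Barbosa, for two independent Gaussian states of $N$ fermionic modes mixed at a beam splitter. In the normal modes of the output, it follows from subadditivity of entropy, the arithmetic--geometric mean inequality and the concavity of one function of one variable. No semigroup or Fisher information is needed. For Gaussian inputs, the same argument gives the cases of equality and the best exponent.

\medskip
\noindent\textbf{Keywords:} Entropy Power, Fermionic Gaussian States, Beam Splitter, Normal Modes.

\medskip
\noindent\textbf{AMS Subject Classification:} 81P45, 94A17, 15A66
\end{abstract}

\tableofcontents

\begin{notation}
We write $\one$ for the unit of a matrix algebra, $\Tr$ for its ordinary trace, and $\{X,Y\}\doteq XY+YX$. A state $\omega$ and its density matrix $\rho$ are related by $\omega(X)=\Tr(\rho X)$ and carry the same subscripts. By convention, $0\ln0=0$.
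\end{notation}

\section{Introduction}

Entropy power inequalities bound from below the entropy obtained by mixing two independent signals. The first one is due to Shannon \cite{Sha48}. Take $\lambda\in[0,1]$ and put $\lambda_{\bA}\doteq\lambda$, $\lambda_{\bB}\doteq1-\lambda$. For independent random vectors $X,Y$ in $\mathbb{R}^{d}$ with densities and finite variance, the differential entropy $H$ satisfies
$$
\e^{\frac{2}{d}H(\sqrt{\lambda_{\bA}}X+\sqrt{\lambda_{\bB}}Y)}\geq\lambda_{\bA}\e^{\frac{2}{d}H(X)}+\lambda_{\bB}\e^{\frac{2}{d}H(Y)}.
$$
Stam \cite{Sta59} and Blachman \cite{Bla65} proved this by following the Fisher information along the heat flow.

In the quantum setting the mixing is done by a \emph{beam splitter}, which turns two states $\omega_{\bA},\omega_{\bB}$ of $N$ modes into an output state $\omega_{\bI}$. With $\mS$ the von Neumann entropy, the inequality becomes
\begin{equation}\label{eq:intro}
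\e^{\mS(\omega_{\bI})/N}\geq\lambda_{\bA}\e^{\mS(\omega_{\bA})/N}+\lambda_{\bB}\e^{\mS(\omega_{\bB})/N}.
\end{equation}
For bosons, K\"onig and Smith \cite{KS14} obtained it for $\lambda=1/2$, and De Palma, Mari and Giovannetti \cite{DMG14} for all $\lambda$. Both use a quantum heat flow.

For fermions in Gaussian states, \eqref{eq:intro} is the main theorem of Aza and Barbosa \cite[Theorem 1]{AB20}. Their argument, the only earlier one known to us, also follows Blachman. It needs a dissipative semigroup, a quantum Fisher information, a de Bruijn identity, a Stam inequality and a nonlinear change of time. Its last step borrows from the bosonic theory the linear growth of the entropy power at large times. Such growth is impossible for fermions, where $\e^{\mS/N}\leq2$, which is a further reason to want an independent proof.

The proof given here has no time parameter. We choose the modes in which the \emph{output} is a product state, so that its entropy is a sum of one--mode entropies. In those same modes, the entropy of each input is \emph{at most} the corresponding sum. The arithmetic--geometric mean (AM--GM) inequality then reduces \eqref{eq:intro} to one mode, where it amounts to $|u|\leq\cosh u$.

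This scheme is modelled on a standard proof of Minkowski's determinant inequality, which is the Gaussian case of the classical EPI \cite{DCT91}: diagonalize the sum, apply Hadamard's inequality to the summands, and use AM--GM. The closest quantum work is that of Audenaert, Datta and Ozols \cite{ADO16}, who derive EPIs for a different channel, the partial swap, from majorization and concavity. The one--variable concavity that we need is the qubit case of their Theorem 6, and we reprove it in one line. They also note that bosonic Gaussian states can be treated through their symplectic spectra; for such states see also Guha \cite{Guh08}. The normal form of fermionic Gaussian states and their stability under the beam splitter are well known \cite{Bra05,LB24}, and we include proofs of what we use. Our contribution is to combine these ingredients in the modes of the output.

The main result is Theorem \ref{theo:main}. Beyond linear algebra, its proof takes for granted only the non--negativity of relative entropy, and it uses no result of \cite{AB20}. The text is arranged as follows:
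\begin{itemize}
\item Section \ref{sec:frame} defines the algebra, the Gaussian states and the beam splitter.
\item Section \ref{sec:main} proves the inequality, and then reads off the cases of equality and the best exponent.
\item Section \ref{sec:tech} proves the two lemmata used there.
\item Appendix \ref{app:wick} recalls Wick's rule and its proof, for non--specialists.
\end{itemize}

\section{Mathematical Framework}\label{sec:frame}

\subsection{Clifford algebras}

Fix $N\geq1$. A system of $N$ fermionic modes is described by the Clifford $C^{*}$--algebra $\Q\cong\mathrm{Mat}(2^{N},\mathbb{C})$, generated by self--adjoint elements $R_{1},\dots,R_{2N}$ with
$$
\{R_{k},R_{l}\}=2\delta_{k,l}\one.
$$
The \emph{ordered monomials} $R_{k_{1}}\cdots R_{k_{m}}$, $k_{1}<\dots<k_{m}$, form a basis of $\Q$, and all of them except $\one$ are traceless. Complex linear combinations of the $R_{k}$ are called \emph{linear} elements, and those of the $R_{k}R_{l}$ are called \emph{quadratic}.

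For a real orthogonal matrix $O$, the elements $\sum_{l}O_{k,l}R_{l}$ are again generators with all these properties, and they define the same linear and quadratic elements. We call any such choice of generators a \emph{frame}. Given a frame, put
$$
Z_{j}\doteq\ii R_{2j-1}R_{2j},\qquad\sigma_{x}\doteq\prod_{j=1}^{N}\frac{\one+x_{j}Z_{j}}{2},\qquad x\in[-1,1]^{N}.
$$
The $Z_{j}$ are commuting self--adjoint unitaries, and $\sigma_{x}$ is a density matrix. Expanding the product shows that
\begin{equation}\label{eq:moments}
\Tr\Big(\sigma_{x}\prod_{j\in F}Z_{j}\Big)=\prod_{j\in F}x_{j},\qquad F\subset\{1,\dots,N\},
\end{equation}
and that an ordered monomial not proportional to any $\prod_{j\in F}Z_{j}$ has expectation zero in $\sigma_{x}$.

\subsection{Gaussian states and the beam splitter}

\begin{definition}[Gaussian states]\label{def:gauss}
A state on $\Q$ is \emph{Gaussian} if its density matrix is $\e^{K}/\Tr(\e^{K})$ with $K$ quadratic, or is a limit of density matrices of that form.
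\end{definition}

A Gaussian density matrix is \emph{even}, that is, a combination of monomials of even degree. A Gaussian state $\omega$ obeys \emph{Wick's rule} (Appendix \ref{app:wick}): for linear elements $X_{1},\dots,X_{m}$, the expectation $\omega(X_{1}\cdots X_{m})$ vanishes if $m$ is odd, while for even $m\geq2$
\begin{equation}\label{eq:wick}
\omega(X_{1}\cdots X_{m})=\sum_{r=2}^{m}(-1)^{r}\,\omega(X_{1}X_{r})\,\omega(X_{2}\cdots\widehat{X_{r}}\cdots X_{m}).
\end{equation}
The hat marks an omitted factor.

Two systems $\bA$ and $\bB$ of $N$ modes each are jointly described by the Clifford algebra $\V$ of $2N$ modes, with generators $R_{1},\dots,R_{2N},R_{1}',\dots,R_{2N}'$. For $Y\in\Q$, let $Y'\in\V$ be its copy in the primed generators. For Gaussian states $\omega_{\bA},\omega_{\bB}$ on $\Q$, the product state $\Omega\equiv\omega_{\bA}\otimes\omega_{\bB}$ on $\V$ has density matrix $\rho_{\bA}\rho_{\bB}'$, whose two factors commute because they are even. It satisfies $\Omega(XY')=\omega_{\bA}(X)\omega_{\bB}(Y)$ for $X,Y\in\Q$.

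The \emph{beam splitter} of transmissivity $\lambda=\cos^{2}\theta$, $\theta\in[0,\pi/2]$, is the unitary $\UU\doteq\exp(\frac{\theta}{2}\sum_{k}R_{k}R_{k}')$. It acts by
\begin{equation}\label{eq:bs}
\UU R_{k}\UU^{*}=\sqrt{\lambda_{\bA}}\,R_{k}-\sqrt{\lambda_{\bB}}\,R_{k}',
\end{equation}
where the sign is a convention that plays no role. The output density matrix $\rho_{\bI}$ is the partial trace over $\bB$ of $\UU^{*}\rho_{\bA}\rho_{\bB}'\UU$. In other words,
\begin{equation}\label{eq:out}
\omega_{\bI}(X)\doteq\Omega(\UU X\UU^{*}),\qquad X\in\Q.
\end{equation}

\section{Main results}\label{sec:main}

The entropy and the entropy power of a state $\omega$ on $\Q$ are
$$
\mS(\omega)\doteq-\Tr(\rho\ln\rho),\qquad\E(\omega)\doteq\e^{\mS(\omega)/N}.
$$
The entropy of a single mode is described by the continuous function
$$
h(x)\doteq-\frac{1+x}{2}\ln\frac{1+x}{2}-\frac{1-x}{2}\ln\frac{1-x}{2},\qquad x\in[-1,1].
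$$

\begin{theorem}[Fermionic EPI for Gaussian states]\label{theo:main}
Let $\omega_{\bA},\omega_{\bB}$ be Gaussian states of $N$ modes, let $\lambda\in[0,1]$, and let $\omega_{\bI}$ be the output \eqref{eq:out}. Then
$$
\E(\omega_{\bI})\geq\lambda_{\bA}\E(\omega_{\bA})+\lambda_{\bB}\E(\omega_{\bB}).
$$
\end{theorem}

\begin{proof}
By Lemma \ref{lemma:modes} (normal modes), there is a frame in which $\rho_{\bI}=\sigma_{c}$, where
$$
c_{j}=\omega_{\bI}(Z_{j})=\lambda_{\bA}a_{j}+\lambda_{\bB}b_{j},\qquad a_{j}\doteq\omega_{\bA}(Z_{j}),\quad b_{j}\doteq\omega_{\bB}(Z_{j}).
$$
Put $g\doteq\e^{h}$. Lemma \ref{lemma:sub} (subadditivity), applied in this frame, gives
$$
\E(\omega_{\bA})\leq\prod_{j=1}^{N}g(a_{j})^{1/N},\qquad\E(\omega_{\bB})\leq\prod_{j=1}^{N}g(b_{j})^{1/N},\qquad\E(\omega_{\bI})=\prod_{j=1}^{N}g(c_{j})^{1/N}.
$$
At $x=\tanh u$ we have $h'=-u$ and $h''=-\cosh^{2}u$, so $g''=(u^{2}-\cosh^{2}u)\,g<0$. Hence $g$ is concave on $[-1,1]$. By AM--GM and then by concavity,
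\begin{align*}
\frac{\lambda_{\bA}\E(\omega_{\bA})+\lambda_{\bB}\E(\omega_{\bB})}{\E(\omega_{\bI})}
&\leq\lambda_{\bA}\prod_{j=1}^{N}\left(\frac{g(a_{j})}{g(c_{j})}\right)^{1/N}+\lambda_{\bB}\prod_{j=1}^{N}\left(\frac{g(b_{j})}{g(c_{j})}\right)^{1/N}\\
&\leq\frac{1}{N}\sum_{j=1}^{N}\frac{\lambda_{\bA}g(a_{j})+\lambda_{\bB}g(b_{j})}{g(c_{j})}\leq1.\qedhere
\end{align*}
\end{proof}

\begin{remark}
Theorem \ref{theo:main} contains \cite[Theorem 1]{AB20} in full. The inputs need not commute, be gauge invariant or be faithful. In \cite{AB20}, densities and entropies refer to the normalized trace $2^{-N}\Tr$. That convention subtracts $N\ln2$ from each entropy, and so divides both sides of the inequality by $2$.
\end{remark}

The same proof gives somewhat more. Put
$$
\kappa_{*}\doteq\min_{u>0}\frac{\cosh^{2}u}{u^{2}}\approx2.277.
$$

\begin{corollary}[Best exponent and equality]
Fix $N\geq1$, $\lambda\in(0,1)$ and $\kappa>0$. The inequality
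\begin{equation}\label{eq:kappa}
\E(\omega_{\bI})^{\kappa}\geq\lambda_{\bA}\E(\omega_{\bA})^{\kappa}+\lambda_{\bB}\E(\omega_{\bB})^{\kappa}
\end{equation}
holds for all Gaussian inputs if and only if $\kappa\leq\kappa_{*}$. For such $\kappa$ and Gaussian inputs, equality holds exactly when $\omega_{\bA}=\omega_{\bB}$.
\end{corollary}

\begin{proof}
Now take $g\doteq\e^{\kappa h}$, so that $g''=\kappa(\kappa u^{2}-\cosh^{2}u)\,g$.

If $\kappa\leq\kappa_{*}$, then $g''\leq0$ with at most isolated zeros. So $g$ is strictly concave, and the proof above gives \eqref{eq:kappa}. Equality forces $a=b$, together with equality in Lemma \ref{lemma:sub} for both inputs. Hence $\rho_{\bA}=\sigma_{a}=\sigma_{b}=\rho_{\bB}$. Conversely, let $\omega_{\bA}=\omega_{\bB}$. By Lemma \ref{lemma:modes}, $\omega_{\bI}$ obeys Wick's rule and agrees with $\omega_{\bA}$ on quadratic elements, so $\omega_{\bI}=\omega_{\bA}$.

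If $\kappa>\kappa_{*}$, choose $s\neq t$ in a subinterval of $(-1,1)$ on which $g''>0$. Take the inputs $\sigma_{(s,\dots,s)}$ and $\sigma_{(t,\dots,t)}$, in a common frame. They are Gaussian, since $\one+\tanh(u)Z_{j}=\e^{uZ_{j}}/\cosh u$. With $w\doteq\lambda_{\bA}s+\lambda_{\bB}t$, the output agrees with $\sigma_{(w,\dots,w)}$ on quadratic elements, and hence everywhere by Wick's rule. Then \eqref{eq:kappa} reads $g(w)\geq\lambda_{\bA}g(s)+\lambda_{\bB}g(t)$, which is false.
\end{proof}

\section{Technical results}\label{sec:tech}

\subsection{The output of the beam splitter}

\begin{lemma}[Normal modes]\label{lemma:modes}
For Gaussian inputs, $\omega_{\bI}$ obeys Wick's rule and agrees with $\lambda_{\bA}\omega_{\bA}+\lambda_{\bB}\omega_{\bB}$ on quadratic elements. In a suitable frame, $\rho_{\bI}=\sigma_{c}$ with $c_{j}\doteq\omega_{\bI}(Z_{j})$.
\end{lemma}

\begin{proof}
The state $\Omega$ is Gaussian, because $\e^{K_{\bA}}\e^{K_{\bB}'}=\e^{K_{\bA}+K_{\bB}'}$ for quadratic $K_{\bA},K_{\bB}\in\Q$. The homomorphism $X\mapsto\UU X\UU^{*}$ sends linear elements to linear elements, so $\omega_{\bI}$ inherits Wick's rule from $\Omega$. Since $\Omega(R_{k}R_{l}')=\omega_{\bA}(R_{k})\omega_{\bB}(R_{l})=0$, Equations \eqref{eq:bs}--\eqref{eq:out} give
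$$
\omega_{\bI}(R_{k}R_{l})=\lambda_{\bA}\omega_{\bA}(R_{k}R_{l})+\lambda_{\bB}\omega_{\bB}(R_{k}R_{l}).
$$

The covariance matrix $C_{k,l}\doteq\frac{\ii}{2}\omega_{\bI}([R_{k},R_{l}])$ is real and skew--symmetric, and a change of frame replaces it by $OCO^{\mathrm{t}}$. By the normal form of such matrices, we may choose a frame in which $C$ is block diagonal with $2\times2$ blocks. Then, for $k<l$, we have $\omega_{\bI}(R_{k}R_{l})=0$ unless $(k,l)=(2j-1,2j)$ for some $j$. For an ordered monomial of even degree, only the term $r=2$ of \eqref{eq:wick} can therefore survive:
$$
\omega_{\bI}(R_{k_{1}}\cdots R_{k_{m}})=\omega_{\bI}(R_{k_{1}}R_{k_{2}})\,\omega_{\bI}(R_{k_{3}}\cdots R_{k_{m}}).
$$
By iteration, $\prod_{j\in F}Z_{j}$ has expectation $\prod_{j\in F}c_{j}$, and ordered monomials not proportional to such a product have expectation zero. These are the moments of $\sigma_{c}$, see \eqref{eq:moments}.
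\end{proof}

\subsection{Entropy in a frame}

We use Klein's inequality \cite[Theorem 11.7]{NC10}: density matrices $\rho,\sigma$ with $\ker\sigma\subset\ker\rho$ satisfy $-\Tr(\rho\ln\rho)\leq-\Tr(\rho\ln\sigma)$, with equality if and only if $\rho=\sigma$. Logarithms are taken on the supports.

\begin{lemma}[Subadditivity]\label{lemma:sub}
Take any frame and any state $\omega$ on $\Q$, and put $x_{j}\doteq\omega(Z_{j})$. Then $\mS(\omega)\leq\sum_{j}h(x_{j})$, with equality if and only if $\rho=\sigma_{x}$.
\end{lemma}

\begin{proof}
On the eigenspace $Z_{j}=\pm1$, the factor $(\one+x_{j}Z_{j})/2$ of $\sigma_{x}$ equals $(1\pm x_{j})/2$, which is also the probability of that eigenspace in the state $\omega$. As the factors commute, it follows that $\ker\sigma_{x}\subset\ker\rho$ and
$$
-\Tr(\rho\ln\sigma_{x})=-\sum_{j=1}^{N}\omega\left(\ln\frac{\one+x_{j}Z_{j}}{2}\right)=\sum_{j=1}^{N}h(x_{j}).
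$$
Now apply Klein's inequality with $\sigma=\sigma_{x}$.
\end{proof}

\appendix
\section{Wick's Rule}\label{app:wick}

Wick's rule is often taken as the definition of a Gaussian, or quasi--free, state. Here is Gaudin's derivation \cite{Gau60} of it from Definition \ref{def:gauss}, valid for any number of modes.

The rule passes to limits, so let $\rho=\e^{K}/\Tr(\e^{K})$. Odd moments vanish because $\rho$ is even. Since $[R_{k}R_{l},R_{n}]=2\delta_{l,n}R_{k}-2\delta_{k,n}R_{l}$, the map $\Delta X\doteq\rho^{-1}X\rho=\e^{-[K,\,\cdot\,]}X$ preserves the space of linear elements. Its eigenvalues are ratios of eigenvalues of $\rho$, hence positive. We can therefore write $X_{1}=X+\Delta X$ with $X$ linear. By cyclicity of the trace,
$$
\omega(X_{1}Y)=\Tr(\rho XY)+\Tr(X\rho Y)=\omega(\{X,Y\})\qquad\text{for every }Y.
$$
The anticommutator $\{X,X_{r}\}$ is a scalar, and taking $Y=X_{r}$ shows that it equals $\omega(X_{1}X_{r})$. For even $m$, moving $X$ through $Y=X_{2}\cdots X_{m}$ gives
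$$
\{X,Y\}=\sum_{r=2}^{m}(-1)^{r}\{X,X_{r}\}\,X_{2}\cdots\widehat{X_{r}}\cdots X_{m}.
$$
Applying $\omega$ yields \eqref{eq:wick}.

\begin{thebibliography}{DMG14}

\bibitem[AB20]{AB20} N.~J.~B. Aza and D.~A. Barbosa~T., \emph{Entropy power inequality in fermionic quantum computation}, arXiv:2008.05532 (2020).

\bibitem[ADO16]{ADO16} K.~Audenaert, N.~Datta and M.~Ozols, \emph{Entropy power inequalities for qudits}, J. Math. Phys. \textbf{57} (2016), 052202; arXiv:1503.04213.

\bibitem[Bla65]{Bla65} N.~M. Blachman, \emph{The convolution inequality for entropy powers}, IEEE Trans. Inform. Theory \textbf{11} (1965), 267--271.

\bibitem[Bra05]{Bra05} S.~Bravyi, \emph{Classical capacity of fermionic product channels}, arXiv:quant-ph/0507282 (2005).

\bibitem[DCT91]{DCT91} A.~Dembo, T.~M. Cover and J.~A. Thomas, \emph{Information theoretic inequalities}, IEEE Trans. Inform. Theory \textbf{37} (1991), 1501--1518.

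\bibitem[DMG14]{DMG14} G.~De~Palma, A.~Mari and V.~Giovannetti, \emph{A generalization of the entropy power inequality to bosonic quantum systems}, Nature Photonics \textbf{8} (2014), 958--964.

\bibitem[Gau60]{Gau60} M.~Gaudin, \emph{Une d\'emonstration simplifi\'ee du th\'eor\`eme de Wick en m\'ecanique statistique}, Nuclear Phys. \textbf{15} (1960), 89--91.

\bibitem[Guh08]{Guh08} S.~Guha, \emph{Multiple-user quantum information theory for optical communication channels}, Ph.D. thesis, Massachusetts Institute of Technology, 2008.

\bibitem[KS14]{KS14} R.~K\"onig and G.~Smith, \emph{The entropy power inequality for quantum systems}, IEEE Trans. Inform. Theory \textbf{60} (2014), 1536--1548.

\bibitem[LB24]{LB24} X.~Lyu and K.~Bu, \emph{Fermionic Gaussian testing and non-Gaussian measures via convolution}, arXiv:2409.08180 (2024).

\bibitem[NC10]{NC10} M.~A. Nielsen and I.~L. Chuang, \emph{Quantum Computation and Quantum Information}, 10th anniversary ed., Cambridge University Press, 2010.

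\bibitem[Sha48]{Sha48} C.~E. Shannon, \emph{A mathematical theory of communication}, Bell System Tech. J. \textbf{27} (1948), 379--423, 623--656.

\bibitem[Sta59]{Sta59} A.~J. Stam, \emph{Some inequalities satisfied by the quantities of information of Fisher and Shannon}, Information and Control \textbf{2} (1959), 101--112.

\end{thebibliography}
\end{document}
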